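# Optimal damping of a mass–spring chain with any number of dampers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a chain of $n$ unit masses and unit springs with fixed ends, no internal damping, and at most $r$ grounded viscous dampers with free positions and viscosities. For the total average energy of the whole spectrum, we determine the global optimum up to an absolute constant factor, for all large $n$ and all $1\le r\le n$. Its order is $n^2\log n\,(n/\log n)^{1/(2r-1)}$ for $r\le\log n$, and $n^2\log^2 n/r+n^{3/2}$ for $r\ge \log n$. For fixed $r$, we also prove that the best exponential decay rate has order $n^{-2-1/(2^r-1)}$. Explicit designs attain all these orders. For fixed $r$, each criterion determines the viscosities of every nearly optimal design up to constant factors.

## 1 Introduction

A basic problem of passive vibration control is to decide where a given number of dampers should be attached and how strong each should be. We solve it, up to constant factors, for the uniform $n$-mass chain

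$$\ddot{\mathbf x}+D\dot{\mathbf x}+K\mathbf x=0,\qquad K=\operatorname{tridiag}(-1,2,-1),\qquad D=\sum_{j=1}^r v_j\,e_{d_j}e_{d_j}^T. \tag{1}$$

The positions $d_j\in\{1,\dots,n\}$ are distinct, and the viscosities $v_j\ge0$ are arbitrary. Let $\mathcal D_r$ be the set of these damping matrices. In the variables $(K^{1/2}\mathbf x,\dot{\mathbf x})$ the system matrix is

$$A=\begin{bmatrix}0&K^{1/2}\\-K^{1/2}&-D\end{bmatrix}.$$

We use two criteria, both for the whole spectrum.

i) **The total average energy** $\mathcal E(D)=\operatorname{trace}X$, where $A^TX+XA=-I$, is to be minimized. We put $\mathcal E(D)=\infty$ if $A$ is not asymptotically stable.

ii) **The decay rate** $\sigma(D)=-\max\operatorname{Re}\operatorname{spec}A$ is to be maximized.

If arbitrary damping matrices are allowed, criterion i) is optimized by modal critical damping [4]. For one damper, Veselić [12] gave an explicit trace formula. Truhar and Veselić [10] applied it to (1), with a fixed set of low modes and $n\to\infty$. They also observed numerically that one damper for the whole spectrum is best placed in the middle. They left the placement of several dampers open, and asked how the rank of the damping affects infinite-dimensional systems with bounded spectrum.

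Recent methods for several dampers use gradients [9], sparse relaxation [11] or greedy selection [7], without a proof of global optimality. For criterion ii), Becker and Menegaki [1] proved that a homogeneous chain with fixed friction at its ends has decay rate of order $n^{-3}$.

Our main result, Theorem 1, states that for all large $n$ and all $1\le r\le n$, with absolute constants,

$$\inf_{D\in\mathcal D_r}\mathcal E(D)\asymp\Phi(n,r):=n^2q\log n\cdot\min\Big\{1,\frac{\log n}{r}\Big\}+n^{3/2},\qquad q=\Big(\frac n{\log n}\Big)^{1/(2r-1)}. \tag{2}$$

For $r\le\frac12\log n$, this order is attained by placing the dampers at geometrically increasing distances $d_j$ from one wall and taking $v_j=1/d_j$.

The second result, Theorem 2, concerns fixed $r$. Every design within a constant factor of the optimum has $v_j\asymp q^{-2(j-1)}$, and all its dampers except possibly the weakest lie within $o(n)$ of the ends.

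The third result, Theorem 3, gives the best decay rate $n^{-2-1/(2^r-1)}$ for fixed $r$, and the viscosities it requires.

These laws come from the top of the spectrum. Heuristically, a wave with wavenumber $\pi-\kappa$ has speed of order $\kappa$, and a damper of viscosity $v$ absorbs a fraction of order $\min\{v/\kappa,\kappa/v\}$ of it. Each damper thus serves one scale, and $r$ dampers must share the range $1/n\le\kappa\le1$.

Some ingredients have precedents. Diophantine approximation and frequency-domain estimates are standard for point dampers on strings [3, 5]. The damping profile $1/x$ appears in work of Castro and Cox [2]. Geometric grading is familiar from rational approximation [6, 8].

Section 2 expresses the criteria in the frequency domain. Sections 3.1 and 3.2 prepare the upper and lower bounds, and Sections 3.3 and 3.4 prove the theorems. Section 4 illustrates them.

Throughout, $N=n+1$, $n$ is large, and logarithms are natural. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the Euclidean, $\ell^1$ and Frobenius norms, and $\operatorname{Re}Y=(Y+Y^*)/2$. The constants $c,C$ and those implied by $\lesssim,\asymp$ are absolute unless stated otherwise. With $\omega(\theta)=2\sin(\theta/2)$, the undamped frequencies are $\omega_k=\omega(\pi k/N)$.

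## 2 Optimization criteria

In this section $D\in\mathcal D_r$ and $A$ is asymptotically stable. For $\omega>0$, the lower right block of $(i\omega-A)^{-1}$ is

$$F=F(\omega)=\Big(D+\frac{K-\omega^2}{i\omega}\Big)^{-1},\qquad\text{and}\qquad \operatorname{Re}F=F^*DF=FDF^*.$$

### 2.1 Optimization criterion – average total energy

The following is a form of the usual Plancherel representation, cf. [13].

**Proposition 1.** We have

$$\mathcal E(D)=\frac12\operatorname{trace}(DK^{-1})+\frac4\pi\int_0^\infty\|F(\omega)\|_F^2\,d\omega,\qquad (K^{-1})_{xx}=\frac{x(N-x)}N. \tag{3}$$

*Proof.* Let $I_{ij}$ be the integral over $t>0$ of the squared Frobenius norm of the $(i,j)$ block of $e^{tA}$. Then $\mathcal E=\sum I_{ij}$. Every solution of (1) satisfies

$$\frac d{dt}\Big(\mathbf x^T\dot{\mathbf x}+\frac12\mathbf x^TD\mathbf x\Big)=\|\dot{\mathbf x}\|^2-\mathbf x^TK\mathbf x.$$

Integrate and sum over the initial data $(0,e_y)$, and then over $(K^{-1/2}e_y,0)$. This gives $I_{12}=I_{22}$ and $I_{11}=I_{21}+\frac12\operatorname{trace}(DK^{-1})$. Since $A^T=JAJ$ with $J=I\oplus(-I)$, also $I_{12}=I_{21}$. Plancherel's theorem gives $I_{22}=\frac1\pi\int_0^\infty\|F\|_F^2\,d\omega$. The formula for $K^{-1}$ is standard. ∎

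### 2.2 Optimization criterion – decay rate

Let $-\sigma_j+i\beta_j$ be the eigenvalues of $A$. For $\delta\ge0$ put

$$\varphi_\delta(\omega)=\operatorname{Re}\operatorname{trace}(\delta+i\omega-A)^{-1}=\sum_j\frac{\delta+\sigma_j}{(\delta+\sigma_j)^2+(\omega-\beta_j)^2}.$$

Since $A$ is dissipative, $\operatorname{Re}(i\omega-A)^{-1}\ge0$. Hence $\operatorname{trace}\operatorname{Re}F\le\varphi_0$.

**Lemma 1.** For every interval $I\subset[0,\pi]$ and every $\omega>0$,

$$\int_{\omega(I)}\varphi_0\lesssim n|I|+r,\qquad \varphi_0(\omega)\lesssim r\big(n^2+1/\sigma(D)\big).$$

*Proof.* The damped and undamped resolvents at $\delta+i\omega$ differ by a matrix of rank at most $r$ and norm at most $2/\delta$. Thus

$$\delta\varphi_\delta(\omega)\le2r+2\sum_{k=1}^n\frac{\delta^2}{\delta^2+(\omega-\omega_k)^2}. \tag{4}$$

Let $I=[\theta_0-h,\theta_0+h]$ and $\delta=h(\pi-\theta_0)$. The quantity

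$$|\omega(\theta)-\omega(\theta_0)|=4\sin\frac{2\pi-\theta-\theta_0}4\,\sin\frac{|\theta-\theta_0|}4$$

is at most $\delta$ on $I$, and at least $c\delta|\theta-\theta_0|/h$ on $[0,\pi]$. So the sum in (4) at $\omega(\theta_0)$ is $O(1+nh)$. As $\varphi_\delta$ is the Poisson integral of $\varphi_0$, we have $\int_{\omega(I)}\varphi_0\le2\pi\delta\,\varphi_\delta(\omega(\theta_0))$. This proves the first bound.

For the second, termwise comparison gives $\varphi_0\le(1+\delta/\sigma(D))\varphi_\delta$. Take $\delta=n^{-2}$ in (4), and note that the $\omega_k$ are spaced at least $cn^{-2}$ apart. ∎

### 2.3 Test vectors for both criteria

**Lemma 2.** Let $u,g,f$ be real vectors with $\|u\|=1$ and $(K-\omega_0^2)u=\omega_0(D^{1/2}g+f)$, where $\omega_0>0$. Put

$$\gamma(u)=\|D^{1/2}u\|^2+\|g\|^2+\|f\|.$$

For every $\gamma\ge\gamma(u)$,

$$\|F(\omega)^*u\|\ge\frac1{6\gamma}\qquad(\omega_0\le\omega\le\omega_0+\gamma).$$

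If $f=0$, then also $\varphi_0(\omega_0)\ge1/\gamma(u)$.

*Proof.* We have

$$F^{-1}u=D^{1/2}\Big(D^{1/2}u-i\frac{\omega_0}\omega g\Big)-i\frac{\omega_0}\omega f+\frac{\omega_0^2-\omega^2}{i\omega}u.$$

Pairing with $z=F^*u$ gives

$$1\le\sqrt\gamma\,\|D^{1/2}z\|+\big(\|f\|+2(\omega-\omega_0)\big)\|z\|.$$

Here $\|D^{1/2}z\|^2=\operatorname{Re}\langle Fu,u\rangle$, which is bounded by both $\|z\|$ and $\varphi_0(\omega)$. The first bound gives $1\le\sqrt t+3t$ for $t=\gamma\|z\|$, so $t\ge1/6$. The second, at $\omega=\omega_0$, gives the last assertion. ∎

For an orthonormal family of such vectors, $\|F\|_F^2\ge\sum_u\|F^*u\|^2$. Hence (3) yields

$$\mathcal E(D)\gtrsim\sum_u\frac1{\gamma(u)}. \tag{5}$$

## 3 Vibrations of the chain with several dampers

### 3.1 Graded dampers

Choose integers $1=d_1<\dots<d_m<\ell$ with $d_{j+1}\ge2d_j$. Choose viscosities $v_1\ge\dots\ge v_m>0$ with $v_j\le1/d_j$ and $v_1\ge1/\ell$. Cut $[0,N]$ at integers $0=x_0<\dots<x_\mu=N$ into blocks of lengths between $\ell$ and $2\ell$.

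The associated *graded design* has viscosity $v_j$ at $x_i+d_j$ for $0\le i<\mu$, and viscosity $v_1$ at each interior cut $x_i$. It is asymptotically stable, because no eigenvector of $K$ vanishes at the first mass.

For $0<\theta<\pi$ put $\kappa=\min\{\theta,\pi-\theta\}$ and $\hat\kappa=\max\{\kappa,1/\ell\}$. Let $j\le m$ be the largest index with $d_j\hat\kappa\le\pi/2$, and define

$$W(\theta)=\min\{W_1,W_2\},\qquad W_1=\frac1{v_jd_j^2\hat\kappa^2},\qquad W_2=\frac1{v_{j+1}\sin^2\big(\kappa(d_{j+1}-d_j)\big)}.$$

If $j=m$, we take $W_2=\infty$. The assumptions give

$$W\gtrsim\max\{1/v_j,\,1/\hat\kappa\}. \tag{6}$$

**Lemma 3.** Let $D$ be graded, and let $(K-\omega(\theta)^2)u=f+\zeta Du$ with $\zeta\in\mathbb C$, $|\zeta|\le2$. Then

$$\|u\|^2\lesssim\ell\,W(\theta)\big(\langle Du,u\rangle+\|f\|_1^2/\hat\kappa\big).$$

*Proof.* Consider one block, shifted to start at $0$ and without its right endpoint. Let $\eta^2=\sum D_{xx}|u_x|^2$ and $\beta=\sum|f_x|$, summed over this block. It suffices to prove there that

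$$|u_x|\lesssim\sqrt W\,\big(\eta+\beta/\sqrt{\hat\kappa}\big). \tag{7}$$

Put $s(t)=\sin(t\theta)/\sin\theta$. For integers $0\le t\le2\ell$ we have $|s(t)|\lesssim\min\{t,1/\hat\kappa\}$. Set $d_0=0$, fix $1\le l\le m$, and write $a=d_{l-1}$ and $L=d_l-a\ge d_l/2$. With $g=f+\zeta Du$, the recurrence gives, for some number $w$ and all $x\ge a$,

$$u_x=u_a\cos\big(\theta(x-a)\big)+w\,s(x-a)-\sum_{a<y<x}g_y\,s(x-y). \tag{8}$$

The definition of $\eta$ and the growth of the $d_i$ give

$$|u_a|,\ |u_{d_l}|\le\eta v_l^{-1/2},\qquad\sum_{y>a}|g_y|\lesssim\beta+\eta d_l^{-1/2}.$$

There is no damper strictly between $a$ and $d_l$. So (8) at $x=d_l$ implies

$$|w|\,|s(L)|\le2\eta v_l^{-1/2}+\beta\max_{0\le t\le L}|s(t)|. \tag{9}$$

Suppose $l\le j$. Then $|s(t)|$ increases along the integers $0\le t\le L$, and $|s(L)|\ge d_l/\pi$. Since $v_l\le1/d_l$, we obtain

$$|u_x|\lesssim\eta v_l^{-1/2}+\min\{x,1/\hat\kappa\}\big(\eta v_l^{-1/2}/d_l+\beta\big)\qquad(x\ge d_{l-1}).$$

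For $x\le d_j$, choose $l\le j$ with $d_{l-1}\le x\le d_l$. Then $|u_x|\lesssim\eta v_j^{-1/2}+\beta/\hat\kappa$, and (7) follows from (6). For $x\ge d_j$, the choice $l=j$ gives (7) with $W_1$ in place of $W$.

Finally, if $j<m$, take $l=j+1$. In this case $\hat\kappa=\kappa$ and $1/\kappa\le d_{j+1}\le1/v_{j+1}$. So (8) and (9) give

$$|u_x|\lesssim\frac{\eta v_{j+1}^{-1/2}+\beta/\kappa}{|\sin\kappa L|}\le\sqrt{W_2}\,\big(\eta+\beta/\sqrt\kappa\big)\qquad(x\ge d_j).\qquad∎$$

Define a measure on $[0,\pi]$ by $d\nu=\varphi_0(\omega(\theta))\,d\omega(\theta)+n\,d\theta$. If $r$ dampers are used, Lemma 1 gives $\nu(I)\lesssim n|I|+r$. Integrating over superlevel sets, we find for every unimodal function $w\ge0$ on an interval that

$$\int w\,d\nu\lesssim n\int w\,d\theta+r\sup w. \tag{10}$$

**Lemma 4.** Every graded design satisfies

$$\mathcal E(D)\lesssim\sum_xxD_{xx}+\ell\int_0^\pi W\,d\nu.$$

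*Proof.* For $0<\omega<2$, apply Lemma 3 to $u=Fe_y$, with $f=i\omega e_y$ and $\zeta=-i\omega$. Summing over $y$ gives

$$\|F\|_F^2\lesssim\ell W\big(\varphi_0+n\omega^2/\hat\kappa\big).$$

Since $\omega^2\,d\omega=\omega\sin\theta\,d\theta\le2\hat\kappa\,d\theta$, this range contributes $O(\ell\int W\,d\nu)$ to (3).

Now let $\omega\ge2$. With $u_0=u_N=0$ we have $\langle(4-K)u,u\rangle=\sum_x|u_x+u_{x+1}|^2$. The Cauchy–Schwarz inequality on each block, together with $v_1\ge1/\ell$, gives $4-K+D\ge c\ell^{-2}$. Therefore $P=-(1+i)(K-\omega^2+i\omega D)$ satisfies

$$\operatorname{Re}P=\omega^2-K+\omega D\ge Y:=c(\omega^2-K+\ell^{-2}).$$

Thus $Y^{1/2}P^{-1}Y^{1/2}$ is a contraction, and Hölder's inequality for Schatten norms gives $\|P^{-1}\|_F\le\|Y^{-1}\|_F$. Consequently

$$\int_2^\infty\|F\|_F^2\,d\omega\lesssim\sum_k\int_2^\infty\frac{\omega^2\,d\omega}{(\omega^2-\omega_k^2+\ell^{-2})^2}\lesssim\sum_k\frac1{4-\omega_k^2+\ell^{-2}}\lesssim n\ell.$$

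This is $O(\ell\int W\,d\nu)$, because $W\gtrsim1$. ∎

### 3.2 Strong dampers as clamps

For the lower bounds, let $D$ be any asymptotically stable design with viscosities $v_1\ge\dots\ge v_r>0$.

*Clamping* the first $m$ dampers means cutting $[0,N]$ at their positions into segments $[x_\alpha,x_\alpha+N_\alpha]$. This only serves to construct test vectors, and $D$ is not changed. For $1\le k<N_\alpha$ define the *segment mode*

$$u_x=\sqrt{2/N_\alpha}\,\sin\big((\pi-\xi)(x-x_\alpha)\big),\qquad\xi=\pi k/N_\alpha,$$

extended by zero outside the segment. We call $\xi$ its *offset* and put $\omega_0=\omega(\pi-\xi)$. For a fixed $m$, the segment modes are orthonormal.

The vector $(K-\omega_0^2)u$ is supported on the clamped ends of the segment, where its entries have modulus $\omega_0\sqrt{2/N_\alpha}\sin(\xi/2)$. So Lemma 2 applies with $f=0$ and

$$\gamma(u)\le\frac2{N_\alpha}\Big(\frac{\xi^2}4S^\alpha+\sum_jv_j\sin^2(\pi kp_j)\Big),\qquad p_j=\frac{d_j-x_\alpha}{N_\alpha}. \tag{11}$$

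Here $S^\alpha$ is the sum of $1/v_j$ over the clamped ends, and the displayed sum runs over the dampers inside the segment.

We use three elementary facts.

**(F1)** At most $\kappa N/\pi$ segment modes have offset at most $\kappa$.

**(F2)** If $\xi\le1$, then $\xi^2/5\le2-\omega_0\le\xi^2/4$.

**(F3)** If $0<\varepsilon_i\le1$, then at least $M\prod_i(\varepsilon_i/2)-1$ integers $1\le k\le M$ satisfy $\operatorname{dist}(kp_i,\mathbb Z)\le\varepsilon_i$ for all $i$.

The last is Dirichlet's box principle. Cut the $i$-th circle into $\lceil1/\varepsilon_i\rceil$ equal arcs, take the box that receives the most integers $0\le k\le M$, and subtract the smallest of them.

**Lemma 5.** Let $S$ be the sum of $1/v_j$ over the clamped dampers. Take segments of total length at least $3N/4$, and let $T$ be the total viscosity inside them. For $0<\kappa\le1$, at least $\kappa N/(2\pi)-2r$ modes satisfy $\xi\le\kappa$ and $\gamma(u)\le8(\kappa^2S+T)/N$.

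*Proof.* Let $G_\alpha$ be $\kappa^2S^\alpha/4$ plus the viscosity inside segment $\alpha$. The sum of the $G_\alpha$ over the chosen segments is at most $G=\kappa^2S+T$. Those with $G_\alpha/N_\alpha>4G/N$ therefore have total length at most $N/4$.

The remaining segments have total length at least $N/2$, and there are at most $r+1$ of them. By (11), each supplies $\lfloor\kappa N_\alpha/\pi\rfloor$ suitable modes. ∎

**Lemma 6.** We have $\mathcal E(D)\gtrsim n^{3/2}+n^2\log^2n/r$.

*Proof.* Let $V$ be the total viscosity in $[N/4,3N/4]$. By (3), $\mathcal E\gtrsim nV$. Apply (5) to the sine modes of $[\lceil N/4\rceil,\lfloor3N/4\rfloor]$, taking $g=0$ and putting the two endpoint residuals into $f$. They have $\gamma(u)\lesssim V/n+n^{-1/2}$, so $\mathcal E\gtrsim n^2/(V+\sqrt n)$. The two estimates give $\mathcal E\gtrsim n^{3/2}$. This proves the lemma for $r\ge n^{2/3}$.

Let $r<n^{2/3}$. There are at least $c\log n$ scales $\kappa=8^{-i}$ in $[10^4r/N,1]$. For each of them, clamp the dampers with $v_j\ge\kappa$ and put

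$$\Gamma(\kappa)=\sum_j\min\{v_j/\kappa,\kappa/v_j\}\le r.$$

By Lemma 5 and (F1), at least $\kappa N/20$ modes have offset in $[\kappa/4,\kappa]$ and

$$\gamma(u)\le\gamma:=8\kappa\Gamma(\kappa)/N\le\kappa^2/1000.$$

By (F2), their intervals $[\omega_0,\omega_0+\gamma]$ lie in the window $\kappa^2/100\le2-\omega\le\kappa^2/4$. By Lemma 2, this window contributes at least $cN^2/\Gamma(\kappa)$ to (3).

The windows are disjoint, and $\sum_\kappa\Gamma(\kappa)\lesssim r$. The Cauchy–Schwarz inequality now gives $\mathcal E\gtrsim n^2\log^2n/r$. ∎

With few dampers, the viscosities leave wide gaps. We next estimate the cost of one gap, using modes that nearly vanish at the strongest unclamped damper. For $r\ge2$ put

$$S_m=1+\sum_{j=2}^m\frac1{v_j}\quad(1\le m\le r),\qquad T_m=\frac rN+\sum_{j=m}^rv_j\quad(2\le m\le r+1).$$

Let $J_1=(0,\infty)$, and let $J_m=\{\omega>0:T_{m+2}^2<2-\omega\le T_m^2\}$ for $2\le m<r$. Each frequency belongs to at most three of these sets.

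**Lemma 7.** Let $1\le m<r$ and $b=T_{m+1}$. If $m\ge2$, let $a=S_m$. If $m=1$, let $a$ be any number with $\min\{v_1,1/v_1\}\le a\le1$. Suppose that $b\le a$ and $ab\le10^{-6}$. Then

$$\int_{J_m}\|F\|_F^2\,d\omega\gtrsim\frac{n^2}{\sqrt{ab}}\Big(1+\log\frac{T_{m+1}}{T_{m+2}}\Big).$$

*Proof.* Clamp the first $m$ dampers, except that nothing is clamped when $m=1$ and $v_1<1$. The sum of $1/v_j$ over the clamped dampers is at most $2a$. For $T_{m+2}\le t\le b$ put

$$Z_t=\frac{Nt}{\sqrt{ab}}\ge1000r,\qquad\gamma_t=\frac{100t}N\le100t^2.$$

We claim that at least $Z_t/(8\pi)-2r$ modes have $\gamma(u)\le\gamma_t$, and that they can be taken with $\xi\le\sqrt{t/a}$ if something is clamped. There are three cases.

- *Nothing is clamped.* Then $v_1\le a$. Use (11) and (F3) with $M=n$, tolerance $\sqrt{t/a}$ for $p_1$, and tolerance $\sqrt{t/b}$ for $p_2$.
- *Something is clamped, and damper $m+1$ lies in a segment with $N_\alpha\ge N/4$.* In this segment use (11) and (F3) with $M=N_\alpha\sqrt{t/a}/\pi$ and tolerance $\sqrt{t/b}$ for $p_{m+1}$. The resulting modes have $\gamma(u)\le8(\frac12+\pi^2+1)t/N$.
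- *The segment of damper $m+1$ is shorter than $N/4$.* Apply Lemma 5 to the other segments, with $\kappa=\sqrt{t/a}\ge t/\sqrt{ab}$.

This proves the claim. Now discard the modes with $\xi<t/(16\sqrt{ab})$. By (F1), at least $Z_t/(32\pi)$ modes remain, and they have $\xi\ge62t$. If $m\ge2$, then (F2) shows that on their intervals $[\omega_0,\omega_0+\gamma_t]$,

$$T_{m+2}^2\le t^2<2-\omega\le b/a\le S_m^{-2}\le T_m^2.$$

So these intervals lie in $J_m$ for every $m$.

Let $t$ run through the numbers $2^{-i}b\ge T_{m+2}$, $i\ge0$. For a fixed mode, the intervals $(\omega_0+\gamma_t/2,\omega_0+\gamma_t]$ are disjoint. By Lemma 2 and orthonormality, each $t$ therefore makes a separate contribution of at least $cZ_t/\gamma_t\asymp n^2/\sqrt{ab}$. Summing over $t$ proves the lemma. ∎

### 3.3 Optimal trace for the average total energy

We use two graded designs.

**Design A**, for $r\le\frac12\log n$. Take one block, with $\ell=N$, $m=r$ and

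$$Q=\Big(\frac{rn}{\log n}\Big)^{2/(2r-1)},\qquad d_j=\lceil Q^{j-1}\rceil,\qquad v_j=\frac1{d_j}.$$

Here $Q\ge4$ and $Q^{r-1}=rn/(\sqrt Q\log n)\le n/4$, so the design is admissible. Also $\sqrt Q\asymp q$.

**Design B**, for $r>\frac12\log n$. Take $\mu=\lfloor\min\{2r/\log n,\sqrt n\log n\}\rfloor$ blocks, each of length $\ell=\lfloor N/\mu\rfloor$ or $\ell+1$. For all $j$ with $16^{j-1}<\ell$, put

$$d_j=16^{j-1},\qquad v_j=\frac1{d_j+\sqrt{d_j}\log n}.$$

This uses at most $\frac12\mu\log n\le r$ dampers.

**Theorem 1.** There are absolute constants $n_0,c,C>0$ such that, for the chain (1) with $n\ge n_0$ and $1\le r\le n$,

$$c\,\Phi(n,r)\le\inf_{D\in\mathcal D_r}\mathcal E(D)\le C\,\Phi(n,r),$$

where $\Phi$ is defined in (2). Designs A and B satisfy the upper bound in their respective ranges.

*Proof.* **Design A.** Fix $j<r$ and put $L=d_{j+1}-d_j$. Split the range $\pi/(2d_{j+1})<\kappa\le\pi/(2d_j)$ into pieces $|\kappa L-k\pi|\le\pi/2$, where $0\le k\lesssim Q$. On the $k$-th piece $\kappa\gtrsim(k+1)/d_{j+1}$, so

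$$W\lesssim\min\Big\{\frac{Qd_{j+1}}{(k+1)^2},\ \frac1{d_{j+1}(\kappa-k\pi/L)^2}\Big\}.$$

By (10), this piece contributes $O\big(n\sqrt Q/(k+1)+rQd_{j+1}/(k+1)^2\big)$ to $\int W\,d\nu$. On the remaining range $W=1/(d_r\hat\kappa^2)$, which contributes $O(rn^2/d_r)$. Hence

$$\int W\,d\nu\lesssim(r-1)n\sqrt Q\log Q+rQd_r+\frac{rn^2}{d_r}\lesssim nq\log n.$$

Lemma 4 gives $\mathcal E\lesssim n^2q\log n$.

**Design B.** Here $d_j\hat\kappa\asymp1$ for the index $j$ defining $W$. Thus

$$W\lesssim1/v_j\lesssim\hat\kappa^{-1}+\hat\kappa^{-1/2}\log n.$$

The right-hand side is $O(\ell)$, since $\ell\gtrsim\sqrt n/\log n$. So (10), with the number of dampers actually used, gives $\int W\,d\nu\lesssim n\log n+\mu\ell\log n\lesssim n\log n$. Also $\operatorname{trace}D\lesssim\mu/\log n$. By Lemma 4,

$$\mathcal E\lesssim\frac{n\mu}{\log n}+\frac{n^2\log n}\mu\lesssim n^{3/2}+\frac{n^2\log^2n}r\lesssim\Phi.$$

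**Lower bound.** Since $\Phi$ decreases in $r$, we may assume that exactly $r$ viscosities are positive and that $A$ is asymptotically stable.

Let $r=1$. If the damper is clamped, the mode $k=1$ of the longer segment has $\gamma(u)\lesssim1/(n^3v_1)$. If it is not clamped, (F3) gives a mode with $\gamma(u)\lesssim v_1/n^3$. Hence

$$\mathcal E\gtrsim n^3\max\{v_1,1/v_1\}. \tag{12}$$

Let $r\ge2$, and let $q_0\ge e$ be a large absolute constant. If $q\le q_0$, Lemma 6 gives the result. So assume $q>q_0$, which implies $r\le\log n$. Write $R=\mathcal E/n^2$ and suppose

$$R\le Bq\log n,\qquad B\ge1. \tag{13}$$

For this theorem $B=1$ suffices, since otherwise there is nothing to prove. We keep $B$ for Theorem 2.

For $1\le m\le r$, put $h_m=-\log(S_mT_{m+1})$ if $S_mT_{m+1}\le10^{-6}$, and $h_m=0$ otherwise. We establish three estimates.

First, the function

$$\widetilde\Gamma(\kappa)=\kappa+\frac r{N\kappa}+\sum_{j=2}^r\min\{v_j/\kappa,\kappa/v_j\}$$

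has integral at most $2r$ over $[r/N,1]$ with respect to $d\kappa/\kappa$. So it exceeds $10^{-3}$ on a set of measure at most $2000r$. At each $\kappa$ it equals $\kappa S_m+T_{m+1}/\kappa$ for some $m$. If it is at most $10^{-3}$ there, then $h_m>0$ and $\kappa\in[T_{m+1},1/S_m]$, an interval of measure $h_m$. Therefore

$$\sum_{m=1}^rh_m\ge\log n-Cr. \tag{14}$$

Second, $T_{m+1}\ge v_{m+1}\ge1/S_{m+1}$ gives $\log(T_{m+1}/T_{m+2})\ge h_{m+1}$. Apply Lemma 7 with $a=S_m$ and sum over $m$. The bounded overlap of the $J_m$ yields

$$R\gtrsim\sum_{m<r,\ h_m>0}e^{h_m/2}(1+h_{m+1}). \tag{15}$$

Third, clamp all dampers and use the mode $k=1$ of a longest segment. This gives $\mathcal E\gtrsim n^3/(r^3S_r)$, and hence

$$h_r\le\log(CBr^2q\log n). \tag{16}$$

To combine these estimates, put $H=2\log q$, so that $\log n=(r-1)H+\log(q\log n)$. Let $\psi(h)=H/4$ for $h<H/4$, and $\psi(h)=0$ otherwise. Define

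$$y_m=h_m-H+\psi(h_m)-\psi(h_{m+1})\qquad(1\le m<r).$$

The bound (16) also holds for $h_r+\psi(h_r)$, because this number is at most $\log q$ when $\psi(h_r)\ne0$. Thus (14) gives

$$\sum_{m<r}y_m\ge-Cr-\log B. \tag{17}$$

If $h_m<H/4$, then $y_m\le-H/2$, so $e^{y_m/2}\le q^{-1/2}$. If $h_m\ge H/4$, then

$$e^{h_m/2}(1+h_{m+1})=q\,e^{y_m/2}\,e^{\psi(h_{m+1})/2}(1+h_{m+1})\ge\frac{qH}8e^{y_m/2}. \tag{18}$$

For $B=1$, Jensen's inequality and (17) give $\sum_{m<r}e^{y_m/2}\ge cr$. If $q_0$ is large enough, the indices with $h_m<H/4$ supply at most $cr/2$ of this. By (15) and (18), $R\gtrsim rqH\gtrsim q\log n$. ∎

The same inequalities describe the nearly optimal designs.

**Theorem 2.** Fix $r\ge1$ and $B\ge1$. Let $n$ be sufficiently large, and let $D\in\mathcal D_r$ satisfy $\mathcal E(D)\le Bn^2q\log n$. Then its viscosities, in decreasing order, satisfy

$$v_j\asymp q^{-2(j-1)}\qquad(1\le j\le r).$$

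Each of the $r-1$ strongest dampers lies within $O(nq^{-2/3})$ of an end of the chain. The constants depend only on $r$ and $B$.

*Proof.* By Theorem 1, all $r$ viscosities are positive. The case $r=1$ follows from (12), so let $r\ge2$. Now $H\asymp\log n$.

By (13), (15) and (18), every $y_m$ is bounded above. By (17), $y_m=O(1)$, and hence $h_m\ge H/4$ for all $m<r$. If $h_r<H/4$, then $h_{r-1}=5H/4+O(1)$, which contradicts (13) and (15). Thus

$$S_mT_{m+1}\asymp q^{-2}\qquad(1\le m<r).$$

For $2\le m<r$, these relations give $T_{m+1}\lesssim q^{-2}v_m$ and $S_{m-1}\lesssim q^{-2}/v_m$. Therefore $T_m\asymp v_m\asymp1/S_m$. Starting from $S_1=1$, we obtain $T_m\asymp q^{-2(m-1)}$ for $2\le m\le r$. Since $T_r\asymp q\log n/n$ is much larger than $r/N$, also $v_r\asymp T_r$.

To determine $v_1$, use Lemma 7 with $m=1$ and $a=\max\{\min\{v_1,1/v_1\},1/q\}$. As $T_2/T_3\gtrsim q$, it gives $R\gtrsim q\log n/\sqrt a$. Hence $a\gtrsim1$, that is, $v_1\asymp1$.

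Finally, clamp the $r-1$ strongest dampers. If a segment with $N_\alpha\ge2$ does not contain the last damper, its mode $k=1$ gives $\mathcal E\gtrsim N_\alpha^3v_{r-1}$. Thus $N_\alpha^3\lesssim n^3q^{-2}$ for all segments except one, which proves the assertion on positions. ∎

### 3.4 Optimal decay rate

Put $\rho=n^{1/(2^r-1)}$. If $\rho\ge2$, the choice

$$d_j=\big\lceil\rho^{\,2^r-2^{r+1-j}}\big\rceil,\qquad v_j=1/d_j\qquad(1\le j\le r) \tag{19}$$

is a graded design with one block and $\ell=N$.

**Theorem 3.** Fix $r\ge1$. For the chain (1) and all sufficiently large $n$,

$$\sup_{D\in\mathcal D_r}\sigma(D)\asymp n^{-2}\rho^{-1}=n^{-2-1/(2^r-1)},$$

with constants depending only on $r$. The design (19) attains this order.

Moreover, fix $B\ge1$. If $n$ is sufficiently large and $D\in\mathcal D_r$ satisfies $\sigma(D)\ge n^{-2}/(B\rho)$, then its viscosities, in decreasing order, satisfy $v_j\asymp\rho^{\,2^{r+1-j}-2^r}$, with constants depending on $r$ and $B$.

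*Proof.* Consider (19), and put $d_{r+1}=N$. Then $W\le\max_jd_{j+1}^2/d_j\le4n\rho$. Let $(\lambda^2+\lambda D+K)u=0$, with $\|u\|=1$ and $s=-\operatorname{Re}\lambda$. If $\lambda$ is real, then

$$s\ge\frac{\langle Ku,u\rangle}{\langle Du,u\rangle}\ge\frac1{\operatorname{trace}(DK^{-1})}\ge\frac1r.$$

Otherwise $\langle Du,u\rangle=2s$, $|\lambda|^2=\langle Ku,u\rangle\in(0,4)$, and

$$(K-|\lambda|^2)u=2s\lambda u-\lambda Du.$$

Lemma 3 gives $1\lesssim n^2\rho\,(s+n^2s^2)$. In both cases $s\gtrsim n^{-2}\rho^{-1}$, with an absolute constant.

For the converse, constants may depend on $r$. We may assume that $\sigma(D)>0$ and $v_1\ge\dots\ge v_r>0$, because the bound for fewer dampers is smaller by a power of $n$. Define $\Lambda\ge1$ by $\min\{\sigma(D),n^{-2}\}=n^{-2}/\Lambda$. By Lemmas 1 and 2, every segment mode has $\gamma(u)\gtrsim n^{-2}/\Lambda$.

Clamp the first $m$ dampers, $0\le m\le r$, and take a longest segment. Then (11) gives

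$$\frac{k^2}{n^2v_m}+\sum_{j>m}v_j\operatorname{dist}(kp_j,\mathbb Z)^2\ge\frac c{n\Lambda}\qquad(1\le k<N_\alpha). \tag{20}$$

Here $p_j=0$ for dampers outside the segment, and the first term is absent if $m=0$.

Put $w_j=\max\{1,n\Lambda v_j\}$ and $\Pi_m=\prod_{j>m}w_j$. By (F3), some $1\le k\lesssim\sqrt{\Pi_m}$ makes the sum in (20) at most $c/(2n\Lambda)$. If $k\ge N_\alpha$, then $\Pi_m\ge c_1n^2$. Otherwise $m\ge1$, and (20) gives $w_m\le C_1\Lambda^2\Pi_m$. With $P_m=C_1\Lambda^2\Pi_m$, the latter inequality reads

$$P_{m-1}\le P_m^2. \tag{21}$$

Let $m_0$ be the largest index with $\Pi_{m_0}\ge c_1n^2$. It exists because $m=0$ qualifies, and $m_0<r$ because $\Pi_r=1$. Iterating (21) gives

$$c_1n^2\le(C_1\Lambda^2)^{2^{r-m_0}-1}.$$

Hence $\Lambda\gtrsim\rho$. For large $n$ this implies $\Lambda>1$, so $\sigma(D)=n^{-2}/\Lambda\lesssim n^{-2}\rho^{-1}$.

If also $\Lambda\le B\rho$, the last display forces $m_0=0$. Then $P_0\gtrsim\rho^{2^{r+1}}$ and $P_r\lesssim\rho^2$, so (21) gives $P_m\asymp\rho^{2^{r+1-m}}$ for every $m$. Therefore $w_m=P_{m-1}/P_m\asymp\rho^{2^{r+1-m}}$. In particular $w_m>1$, and $v_m=w_m/(n\Lambda)$ has the stated order. ∎

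**Remark 1.** The constant in the estimate for (19) is absolute whenever $\rho\ge2$. For $r=\lfloor\log_2\log_2n\rfloor$ we have $2\le\rho\le8$. This many dampers therefore achieve $\sigma\gtrsim n^{-2}$.

**Remark 2.** Unequal viscosities are essential. Fix $r$ and give all dampers viscosity $v$. Clamping none in (5) gives $\mathcal E\gtrsim_r n^2/v$, and clamping all gives $\mathcal E\gtrsim_r n^3v$. Hence $\mathcal E\gtrsim_r n^{5/2}$. For large $n$, two suitably unequal dampers outperform any fixed number of equal ones.

## 4 Illustration of the main results

The table lists the orders given by Theorems 1–3, with $\tilde n=n/\log n$.

| $r$ | optimal trace | its viscosities | optimal decay rate | its viscosities |
|---|---|---|---|---|
| 1 | $n^3$ | $1$ | $n^{-3}$ | $1$ |
| 2 | $n^{7/3}(\log n)^{2/3}$ | $1,\ \tilde n^{-2/3}$ | $n^{-7/3}$ | $1,\ n^{-2/3}$ |
| 3 | $n^{11/5}(\log n)^{4/5}$ | $1,\ \tilde n^{-2/5},\ \tilde n^{-4/5}$ | $n^{-15/7}$ | $1,\ n^{-4/7},\ n^{-6/7}$ |
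| 4 | $n^{15/7}(\log n)^{6/7}$ | $1,\ \tilde n^{-2/7},\ \tilde n^{-4/7},\ \tilde n^{-6/7}$ | $n^{-31/15}$ | $1,\ n^{-8/15},\ n^{-4/5},\ n^{-14/15}$ |

For every fixed $r\ge2$, the two criteria require different orders of $v_2$. No sequence of designs can therefore stay within a constant factor of both optima.

Theorem 1 also shows when further dampers stop improving the order. With a damper allowed on every mass, the optimal trace has order $n^{3/2}$. To come within a constant factor of it, order $\sqrt n\log^2n$ dampers are necessary and sufficient.

## 5 Conclusion and outlook

For the whole spectrum of the uniform chain without internal damping, explicit graded designs minimize the average energy up to an absolute factor, for every number of grounded dampers. For a fixed number of dampers, a different grading attains the optimal order of the decay rate, and each criterion fixes the orders of all viscosities. These viscosities depend on $n$ when $r\ge2$. This does not conflict with the dimension independence proposed in [10], which concerns a fixed set of modes.

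**Open problems.**

1. Determine the leading constants. Those produced by our proofs are not optimized.
2. Determine the optimal decay rate uniformly in $r$.
3. Find the corresponding laws for nonuniform chains and for chains with internal damping.
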